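\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\lift}{\mathrm{lift}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{On the Cryptographic Hardness of Deep Random Sign Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a random deep network with sign activations is a weak pseudorandom function, assuming the subexponential hardness of learning with errors. For width $n$, i.i.d.\ Gaussian weights and any depth between $\omega(\log n)$ and $\poly(n)$, no polynomial-time algorithm can tell the noiseless labels of uniform Boolean inputs from coin flips. At depth $O(\log n)$ this is false, so the threshold is exact. This answers a question of Das, Gollapudi, Kumar and Panigrahy for learning from random examples.
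\end{abstract}

\section{Introduction}

Neural networks are hard to learn in the worst case because one can build a cryptosystem into their weights. This says little about a typical network, whose weights nobody has chosen. The simplest model of a typical network is a \emph{random} one, in which all the weights are independent Gaussians.

Das, Gollapudi, Kumar and Panigrahy~\cite{DGKP} studied random networks with $\sgn$ activations and inputs in $\{\pm1\}^n$. They showed that statistical query (SQ) algorithms cannot learn these networks efficiently at depth $\omega(\log n)$, and asked whether the networks are then cryptographically hard to learn. An SQ bound does not settle this, especially when labels are noiseless: parities are hard for SQ algorithms and easy for Gaussian elimination.

We answer the question in their model, under the subexponential hardness of learning with errors (LWE). Informally, we prove the following in Section~\ref{sec:learn}.
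\begin{quote}
A random network with $\sgn$ activations and polynomial size is pseudorandom on uniform Boolean inputs if and only if its depth is $\omega(\log n)$.
\end{quote}
In particular, beyond this depth no efficient student of any kind predicts the teacher noticeably better than a coin does.

A reduction has to produce exact labels for a network that it does not fully know, and a random network offers no algebraic structure to help. We proceed as follows. We attach a few extra inputs to a random network and feed them a secret linear function $t$ of the ordinary input $x$. The result is again distributed almost like a random network. LWE samples reveal $t$ modulo a lattice, which leaves a short list of candidates for $t$. We evaluate the network on all the candidates and keep the example only if the outputs agree, in which case we know the label. The danger is that the examples we keep are atypical. To prevent this we perturb the lattice afresh for each example. The true candidate stays in place while the false ones move, and the depth of the network makes their labels nearly independent. Hence almost every $x$ is kept with almost the same probability.

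The list must have only $o(\log n)$ members, and each must be known to high precision. Known forms of LWE do not provide both. The main technical step is therefore the following statement, proved in Section~\ref{sec:short}.
\begin{quote}
For every $\eps>0$ there is a random real vector $w$ with $\|w\|_1\le(\log n)^\eps$ such that $w\cdot u \bmod 1$, for $u$ uniform in a cube, is pseudorandom even when the noise is $n^{-\log n}$.
\end{quote}
The idea is to replace the noise in LWE by a secret linear function of additional public coordinates. Noise of this kind can be absorbed into the secret.

\paragraph{Related work.}
Agarwal, Awasthi and Kale~\cite{AAK} extended the SQ bound of~\cite{DGKP} to other activations. In the opposite direction, Daniely, Srebro and Vardi~\cite{DSV1} gave an approximation scheme for learning random networks of constant depth with Lipschitz activations.

Hardness for all efficient algorithms is known for specially designed networks~\cite{KS,DV21,CGKM} and for small random perturbations of them~\cite{DSV2}. Daniely and Vardi~\cite{DV20} treat random weights, but with an input distribution that depends on the weights. Here the weights are i.i.d.\ and the inputs are uniform. A question in the same spirit, for random reversible circuits, goes back to Gowers~\cite{Gowers}.

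Bruna, Regev, Song and Tang~\cite{BRST} introduced continuous LWE, in which a real linear function is revealed modulo $1$. It gives hardness for networks designed to be periodic~\cite{SZB,LZZ}, and rejection sampling on such samples is used in~\cite{DKMR} for halfspaces with Massart noise. The work closest to Section~\ref{sec:short} is that of Gupte, Vafa and Vaikuntanathan~\cite{GVV}, who reduce LWE with dimension $k$ and modulus $q$ to LWE with sparse secrets. They need the entropy of the secret to exceed $k\log q$, which at our sparsity and precision would force $k<1$. We also borrow the lossy-matrix argument of~\cite{GKPV}, the idea of key-homomorphic functions~\cite{BLMR}, and the R\'enyi divergence argument of~\cite{Bai}.

\section{Background and notation}
\label{sec:prelim}

Logarithms are to base $2$, and $n$ is sufficiently large. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. Distance between distributions means total variation distance. We write $\T=[-1/2,1/2)$, and reduction modulo $1$ takes values in $\T$. Algorithms handle real numbers to $\poly(n)$ bits. This changes the probabilities below negligibly, and we do not mention it again.

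A \emph{random network} of width $n$ and depth $h$ maps $x^{(0)}=x$ to $f(x)=x^{(h)}\in\{\pm1\}$, where
\[
x^{(i)}=\sgn\bigl(W^{(i)}x^{(i-1)}\bigr).
\]
The matrices $W^{(1)},\dots,W^{(h-1)}$ have $n$ rows, $W^{(h)}$ has one row, and all entries are independent $\N(0,1)$. The input has $n$ coordinates unless we say otherwise. Throughout, $h=h(n)\le\poly(n)$.

\begin{lemma}[\cite{GW}]
\label{lem:hyper}
If $p,p'$ make an angle $\theta$ and $v$ is a standard Gaussian vector, then $\sgn(v\cdot p)\ne\sgn(v\cdot p')$ with probability $\theta/\pi$. Equivalently, the product of the two signs has mean $\mu(\cos\theta)$, where $\mu(c)=\frac2\pi\arcsin c$.
\end{lemma}

An \emph{experiment} draws a hidden key and then outputs samples that are i.i.d.\ given the key. A \emph{test} is a family of randomized circuits of size $\poly(n)$ that reads samples and accepts or rejects. Its \emph{advantage} between two experiments is the absolute difference of its acceptance probabilities. We write $P\approx Q$ if every test has negligible advantage. We call $P$ \emph{pseudorandom} if $P\approx U$, where $U$ outputs independent uniform samples from the same space. The random network is a \emph{weak pseudorandom function} if the experiment with key $W$ and samples $(x,f(x))$, for $x$ uniform in $\{\pm1\}^n$, is pseudorandom.

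Let $\chi_k$ be $\N(0,k)$ rounded to the nearest integer and conditioned to lie in $[-k,k]$. For a prime $q\ge k^2$, the problem $\mathrm{LWE}(k,q)$ is to distinguish samples $(\xi,\ c\cdot\xi+e \bmod q)$ from uniform ones. Here the key $c$ and the vectors $\xi$ are uniform in $\Z_q^k$, and $e\sim\chi_k$. We call it \emph{$T$-hard} if no circuit of size $T$ has advantage more than $1/T$.

\begin{assumption}[Subexponential LWE]
\label{as:lwe}
(i) For all constants $a<1$ and $C$, and all large $k$, $\mathrm{LWE}(k,q)$ is $2^{k^a}$-hard whenever $q\le k^C$.
(ii) There is a constant $a_0>0$ such that, for all large $k$, $\mathrm{LWE}(k,q)$ is $2^{k^{a_0}}$-hard whenever $q\le2^{k^{a_0}}$.
\end{assumption}

Assumptions of the first kind are used in~\cite{GVV,DKMR}, and large moduli as in the second are used to construct pseudorandom functions~\cite{BPR}. The best known attacks take time $2^{\tilde\Omega(k/\log q)}$, and worst-case lattice problems reduce quantumly to LWE~\cite{Regev,PRS}. Our main result is the following.

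\begin{theorem}
\label{thm:main}
Under Assumption~\ref{as:lwe}, the random network of width $n$ and depth $h\le\poly(n)$ is a weak pseudorandom function if and only if $h/\log n\to\infty$. In that case no polynomial-time learner, given uniform noiseless examples, predicts the label of a fresh uniform input with probability non-negligibly above $1/2$.
\end{theorem}

We use two standard facts. The first is the \emph{leftover hash lemma}~\cite{HILL}: if $s$ is uniform on a set $\Sigma$ of vectors over $\Z_q$, with $q$ prime, and $C$ is a uniform matrix with $k$ rows, then $(C,Cs)$ is within $\sqrt{q^k/|\Sigma|}$ of uniform. The second is \emph{flooding}: the uniform distribution on $[-\alpha,\alpha]$ is within $|\delta|/\alpha$ of its shift by $\delta$.

We will also need shifts that are not negligible, and we treat them as in~\cite{Bai}. Write $P\preceq Q$ if every test that accepts $Q$ with negligible probability also accepts $P$ with negligible probability. This relation is transitive and is implied by $P\approx Q$.

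\begin{lemma}
\label{lem:tools}
(i) Suppose that the key of $P$ contains a vector $v\sim\N(0,\sigma^2I)$ independent of the rest of the key. Let $Q$ use $v+\delta$ in place of $v$, where $\delta$ is a function of the rest of the key and $\|\delta\|\le\sigma$ except with negligible probability. Then $P\preceq Q$.
(ii) If $P\preceq U$, then $P$ is pseudorandom.
\end{lemma}
\begin{proof}
(i) Fix the rest of the key, with $\|\delta\|\le\sigma$. If $\phi$ is the density of $v$, then $\int\phi(v)^2/\phi(v-\delta)\,dv=\exp(\|\delta\|^2/\sigma^2)\le3$. By Cauchy--Schwarz, the acceptance probabilities satisfy $p_P\le\sqrt{3p_Q}$. Now average and apply Jensen's inequality.

(ii) Suppose that for infinitely many $n$ a test accepts $P$ with probability at least $\eta=1/\poly(n)$ more than it accepts $U$. Then with probability at least $\eta/2$ over the key, the gap given the key is at least $\eta/2$. Run the test on $n/\eta^2$ batches of samples and on as many self-generated uniform batches. Accept if the two acceptance rates differ by at least $\eta/4$. By Hoeffding's inequality, this accepts $U$ with probability $2^{-\Omega(n)}$ and accepts $P$ with probability at least $\eta/4$ for those $n$. So $P\not\preceq U$.
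\end{proof}

\section{Repulsion and independence}
\label{sec:indep}

In this section we show that the outputs of a deep random network on a few inputs are independent up to negligible error, even if the inputs are very close to each other. For $L$ inputs, the error obtained in~\cite{DGKP} is $\tilde O(L^2/\sqrt n)$. We need it to be smaller than the reciprocal of the number of examples, which can be any polynomial.

Call two nonzero vectors, of any dimension, \emph{separated} if their angle lies in $[n^{-0.99},\pi-n^{-0.99}]$. We begin with a version of the repulsion property of~\cite{DGKP}.

\begin{lemma}
\label{lem:repel}
Let $p,p'$ be separated inputs and let $c_i=p^{(i)}\cdot p'^{(i)}/n$. There is $i_0=O(\log n)$ such that, except with probability $\exp(-n^{\Omega(1)})$, we have $|c_i|\le n^{-1/9}$ for all $i_0\le i<h$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:hyper}, $|c_1|=1$ with probability at most $2\exp(-n^{0.01}/\pi)$. Otherwise $|c_1|\le1-2/n$.

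Suppose $0\le c_i\le1-2/n$; the negative case is symmetric. The number of neurons of the next layer on which the inputs disagree is binomial, with mean $n(1-\mu(c_i))/2=\Omega(\sqrt n)$. By a Chernoff bound, except with probability $\exp(-\Omega(n^{1/4}))$,
\[
|c_{i+1}-\mu(c_i)|\le n^{-1/8}\bigl(1-|\mu(c_i)|\bigr).
\]
By a union bound we may assume this at every layer. The function $\mu$ is convex on $[0,1]$, with $\mu(0)=0$, $\mu(1/2)=1/3$ and $\mu(1)=1$. Hence $1-\mu(c)\ge\frac43(1-c)$ on $[1/2,1]$, and $\mu(c)\le\frac23c$ on $[0,1/2]$. So $1-|c_i|$ grows by a factor of at least $5/4$ per layer until $|c_i|\le1/2$. From then on $|c_{i+1}|\le\frac23|c_i|+n^{-1/8}$.
\end{proof}

\begin{lemma}
\label{lem:indep}
Let $h/\log n\to\infty$, and let $p_1,\dots,p_L$ be pairwise separated, with $L\le\log n$. The outputs of a random network on $p_1,\dots,p_L$ are within negligible distance of the uniform distribution on $\{\pm1\}^L$. The bound does not depend on the points.
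\end{lemma}
\begin{proof}
Let $p'_a=\pm p_a$, for an arbitrary choice of signs. We show that the two tuples have negligibly different output distributions. This suffices: the network is odd, so the average of the output distributions over all choices of signs is uniform.

Let $G_i$ and $G'_i$ be the Gram matrices of the two tuples at layer $i$, divided by $n$. Given the first $i$ layers, each neuron of the next layer independently outputs the signs of an $\N(0,G_i)$ vector. So $G_i$ and $G'_i$ are two copies of one Markov chain, and it is enough to couple them so that $G_{h-1}=G'_{h-1}$.

Call a Gram matrix \emph{good} if its off-diagonal entries are at most $n^{-1/9}$ in absolute value. Good matrices $G,G'$ have eigenvalues in $[1/2,3/2]$. The eigenvalues $\lambda_a$ of $G'^{-1/2}GG'^{-1/2}$ are then at least $1/3$, and the Kullback--Leibler divergence of $\N(0,G)$ from $\N(0,G')$ is
\[
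\tfrac12\sum_a(\lambda_a-1-\ln\lambda_a)\le\tfrac12\sum_a(\lambda_a-1)^2\le2\|G-G'\|_F^2 .
\]
By Pinsker's inequality, one neuron can be coupled with failure probability at most $\|G-G'\|_F$. A whole layer can be coupled with failure probability at most $\sqrt n\|G-G'\|_F$.

For $i\ge i_0$, let $\Delta_i=\|G_i-G'_i\|_F\le1$ if both chains have been good at all times from $i_0$ to $i$, and let $\Delta_i=0$ otherwise. Suppose they have been good, and couple the next layer neuron by neuron, independently. An off-diagonal entry of $G_{i+1}-G'_{i+1}$ has mean $\mu((G_i)_{ab})-\mu((G'_i)_{ab})$ and variance at most $4\Delta_i/n$. Since $|\mu'|\le3/4$ on $[-1/2,1/2]$,
\[
E[\Delta_{i+1}\mid\text{past}]\le\tfrac34\Delta_i+2L\sqrt{\Delta_i/n}\le\tfrac78\Delta_i+8L^2/n .
\]
After $\lceil6\log n\rceil$ such layers, the expectation of $\Delta$ is at most $65L^2/n$. Couple the following layer as a whole. Then $\Delta\ne0$ with probability at most $65L^2/\sqrt n\le n^{-1/3}$, whatever the state at the start of this block of layers.

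Once $\Delta$ vanishes it stays zero. There is room for $\omega(1)$ blocks, so $\Delta_{h-1}\ne0$ with negligible probability. By Lemma~\ref{lem:repel}, the probability that either chain fails to be good is negligible too.
\end{proof}

\section{Short secrets with negligible noise}
\label{sec:short}

For $w\in\R^D$ and $\alpha>0$, a \emph{$(w,\alpha)$-sample} is a pair $(u,\ w\cdot u+e \bmod 1)$, where $u$ is uniform in $\T^D$ and $e$ is uniform in $[-\alpha,\alpha]$. The inner product is over the reals, and $w$ need not be integral. This section proves the following theorem. It assumes Assumption~\ref{as:lwe} throughout and does not involve networks.

\begin{theorem}
\label{thm:short}
For each constant $\eps\in(0,1)$ there are $D\le n^{1/100}$, $\beta\le n^{-\log n}$ and a random key $w\in\R^D$ such that $(w,\beta)$-samples are pseudorandom. Moreover $\|w\|_1\le(\log n)^\eps$, and some entry of $w$ equals $1$.
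\end{theorem}

Set
\[
k=\lceil(\log n)^{1+\eps/3}\rceil,\qquad m=k^2,\qquad\beta=2^{-m}.
\]
Note that $2^{-\Omega(k)}$ is negligible.

\subsection{Sign secrets}

The first step is the argument of~\cite{GKPV}, which we include to fix the parameters. It gives tiny noise, but its secret is far too long.

\begin{lemma}
\label{lem:sign}
There is $K=\poly(m)$ such that, for $s$ uniform in $\{\pm1\}^K$, circuits of size $2^{O(m)}$ have negligible advantage in distinguishing $\poly(n)$ many $(s,\beta^5)$-samples from uniform ones.
\end{lemma}
\begin{proof}
Let $k_1=\lceil m^{2/a_0}\rceil$, let $q_1\in[2^{10m},2^{10m+1}]$ be prime, and let $K=30mk_1$. By Assumption~\ref{as:lwe}(ii), $\mathrm{LWE}(k_1,q_1)$ is $2^{m^2}$-hard.

Write the vectors $u$ as the rows of $(V+J)/q_1 \bmod 1$, where $V$ is uniform over $\Z_{q_1}$ and $J$ has uniform entries in $[0,1)$. Replace $V$ by $AC+E$, where $A$ and $C$ are uniform, $C$ is $k_1\times K$, and $E$ has entries from $\chi_{k_1}$. The columns of $AC+E$ are $K$ instances of LWE with the same matrix $A$, so a hybrid argument justifies this change.

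The labels are now $(ACs+(E+J)s)/q_1$ plus noise. The entries of $(E+J)s/q_1$ are at most $\poly(m)\beta^{10}$ in absolute value. By flooding we may replace $(E+J)s$ by a fresh vector with entries from $\chi_{k_1}$. By the leftover hash lemma we may then replace $Cs$ by a uniform vector independent of $C$. This leaves $K+1$ instances of LWE with independent keys, and we replace them all by uniform vectors. Each label is now a uniform multiple of $1/q_1$ plus noise, which by flooding is negligibly far from uniform in $\T$.
\end{proof}

\subsection{Hiding a lattice}

Let $d=m(K+1)$, let $q\in[d^5,2d^5]$ be prime, and let $\sigma=d^{-3}$. Both $d$ and $q$ are polynomial in $k$. View $z\in\R^d$ as a sequence $z_0,\dots,z_K\in\R^m$. For $s\in\{\pm1\}^K$, define the linear map
\[
Rz=2\Bigl(z_0+\sum_{j=1}^Ks_jz_j\Bigr).
\]
The experiment $H_{k'}$ has a uniform key $(A,s)$ with $A\in\Z_q^{m\times k'}$. To produce a sample, it draws $z_1,\dots,z_K$ uniformly from $\T^m$ and $\eta$ uniformly from $[-\beta^4,\beta^4]^m$. It draws $z_0$ uniformly from the $2^m$ points of $\T^m$ for which
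\[
\rho=Rz-\eta
\]
is an integer vector. It outputs $(\xi,z)$, where $\xi=A^\top\rho \bmod q$. Observe that $(\rho,z)$ can be sampled efficiently from $s$ alone.

\begin{lemma}
\label{lem:hide}
For $k'\in\{k,k+1\}$, the experiment $H_{k'}$ is pseudorandom.
\end{lemma}
\begin{proof}
By the leftover hash lemma and Markov's inequality, all but a negligible fraction of matrices $A$ have the following property: for $y$ uniform in $\{-1,0\}^m$, the vector $A^\top y$ is within $2^{-m/8}$ of uniform. Fix such an $A$. In particular $A^\top$ is onto.

Let $\Lambda=\{y\in\Z^m:A^\top y=0 \bmod q\}$, and write $[y]$ for the class of $y$ in the group $\R^m/\Lambda$. Specifying $[y]$ amounts to specifying the fractional part of $y$ and the vector $A^\top\lfloor y\rfloor$. Hence $[2y]$ is within $2^{-m/8}$ of uniform when $y$ is uniform in $\T^m$. For a class $\gamma$, let $\lift(\gamma)$ be a uniformly random $y\in\T^m$ with $[2y]=\gamma$, or $0$ if there is none. It can be computed in time $2^{O(m)}$ by trying all integer parts. Let $\langle\xi\rangle$ be the class of the integer vectors $y$ with $A^\top y=\xi$.

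Given $z_1,\dots,z_K$ and $\eta$, the vector $\rho$ is a fixed integer vector plus the uniform vector $\lfloor2z_0\rfloor\in\{-1,0\}^m$. So $\xi$ is nearly uniform. Given $\xi$ as well, $z_0$ is a lift of the class that these variables determine. Up to negligible distance, a sample can therefore be generated by drawing $\xi,\gamma_1,\dots,\gamma_K,\eta$ uniformly and setting
\[
z_j=\lift(\gamma_j)\quad(j\ge1),\qquad z_0=\lift\bigl(\langle\xi\rangle+[\eta]-\gamma\bigr),\qquad\text{where }\gamma=\sum_js_j\gamma_j .
\]
If $\gamma$ were instead uniform and independent, then $(\xi,z)$ would be negligibly far from uniform.

Since $q\Z^m\subseteq\Lambda$, the Hermite normal form gives a basis matrix $Q$ of $\Lambda$ with entries in $[0,q]$. The map $y\mapsto[Qy]$ is an isomorphism from $\R^m/\Z^m$ to $\R^m/\Lambda$. Stack $m$ of the samples in Lemma~\ref{lem:sign} as rows, and apply this map to each of the $K+1$ columns. We obtain uniform $\gamma_1,\dots,\gamma_K$ and one more class. It is either uniform, or equal to $\sum_js_j\gamma_j$ up to an error of at most $mq\beta^5$ per coordinate, which $\eta$ floods. So Lemma~\ref{lem:sign} shows that no test distinguishes the two cases.
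\end{proof}

\subsection{Linear noise}

For $c\in\Z_q^k$ and $v\in\R^d$, define
\[
F_{c,v}(\xi,z)=\frac{c\cdot\xi}{q}+v\cdot z \bmod 1\qquad(\xi\in\Z_q^k,\ z\in\T^d).
\]
We show that the small term $v\cdot z$ can take over the role of the LWE noise, although it is a linear function of public data.

\begin{lemma}
\label{lem:linear}
Let $c$ be uniform and $v\sim\N(0,\sigma^2I)$. The samples $(\xi,\ z,\ F_{c,v}(\xi,z)+e \bmod 1)$ are pseudorandom, where $\xi$, $z$ and $e\in[-\beta^2,\beta^2]$ are uniform.
\end{lemma}
\begin{proof}
We modify the experiment five times. Each experiment is $\preceq$ the next, and the last is pseudorandom. Lemma~\ref{lem:tools}(ii) then gives the claim. All labels are taken modulo $1$.

\emph{Step 1.} Draw $(\xi,z)$ from $H_k$, with a key $(A,s)$ independent of $(c,v)$. This is allowed by Lemma~\ref{lem:hide}.

\emph{Step 2.} Add a vector $\zeta\sim\chi_k^m$ to the key, and use $v+R^\top\zeta/q$ in place of $v$. The shift has norm at most $2k\sqrt d/q\le\sigma$, so Lemma~\ref{lem:tools}(i) applies. Since $\xi=A^\top\rho$ and $Rz=\rho+\eta$, the label becomes
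\[
\frac{(Ac+\zeta)\cdot\rho}{q}+v\cdot z+e+\frac{\zeta\cdot\eta}{q}.
\]
The last term is at most $\beta^4$ in absolute value, and we drop it by flooding.

\emph{Step 3.} The experiment can now be run efficiently from $(A,Ac+\zeta)$, without knowing $c$ or $\zeta$. Replace $Ac+\zeta$ by a uniform vector $y\in\Z_q^m$. This is allowed by Assumption~\ref{as:lwe}(i), because $2^{k^a}=n^{\omega(1)}$ when $a(1+\eps/3)>1$.

\emph{Step 4.} Let $\xi'=y\cdot\rho \bmod q$. Then $((\xi,\xi'),z)$ is a sample of $H_{k+1}$ with the matrix $[A\mid y]$. By Lemma~\ref{lem:hide} we may make it uniform. The label is $\xi'/q+v\cdot z+e$.

\emph{Step 5.} Add a uniform $s'\in\{\pm1\}^K$ to the key, padded with zeros to length $d$. Use $v+s'/q$ in place of $v$, again by Lemma~\ref{lem:tools}(i). The label becomes
\[
\frac{\xi'+s'\cdot z}{q}+v\cdot z+e .
\]

Since $\xi'$ is uniform in $\Z_q$ and appears nowhere else, only $s'\cdot z \bmod 1$ matters. By flooding, we may substitute for it the label $b$ of an $(s',\beta^5)$-sample. By Lemma~\ref{lem:sign} we may make $b$ uniform and independent of $z$. Then $(\xi'+b)/q$ is uniform modulo $1$, and the whole sample is uniform.
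\end{proof}

By a hybrid argument, Lemma~\ref{lem:linear} also holds for $\poly(n)$ independent keys evaluated at the same points $(\xi,z)$, with independent noise terms.

\subsection{Sparse secrets}

The function $F_{c,v}$ is additive in its key, and $c$ has only $k\log q$ bits. A sum of very few keys therefore has a fresh-looking $c$.

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Let $\ell=\lceil(\log n)^{\eps/2}\rceil$. Take $N=\ell\lfloor n^{1/200}\rfloor$ indices, split into $\ell$ equal groups, and let $S$ contain one uniform index from each group. The number of possible sets $S$ is at least $q^{2k}$. Let $w'\sim\N(0,(2d)^{-2}I_d)$, and put
\[
w=(\mathbf 1_S,w'),\qquad D=N+d\le n^{1/100}.
\]
We have $\|w'\|_1\le1$ except with probability $2^{-\Omega(d)}$. Conditioning on this event changes the experiment negligibly and gives $\|w\|_1\le\ell+1\le(\log n)^\eps$. So it is enough to prove pseudorandomness without the conditioning.

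A sample consists of uniform $u\in\T^N$ and $z\in\T^d$, and the label $\sum_{j\in S}u_j+w'\cdot z+e$ modulo $1$, with $e$ uniform in $[-\beta,\beta]$. Add to the key independent pairs $(c_j,v_j)$, $1\le j\le N$, distributed as in Lemma~\ref{lem:linear}. By that lemma we may instead generate
\[
u_j=F_{c_j,v_j}(\xi,z)+e_j \bmod 1,
\]
where $\xi$ and $e_j\in[-\beta^2,\beta^2]$ are drawn afresh for each sample. With $c_0=\sum_{j\in S}c_j$, the label is now
\[
\frac{c_0\cdot\xi}{q}+\Bigl(w'+\sum_{j\in S}v_j\Bigr)\cdot z+\sum_{j\in S}e_j+e .
\]
By flooding, replace $\sum_{j\in S}e_j$ by a fresh uniform $e_0\in[-\beta^2,\beta^2]$. Next add $v_0\sim\N(0,\sigma^2I)$ to the key, and use $w'+v_0-\sum_{j\in S}v_j$ in place of $w'$. Except with negligible probability the shift has norm at most $2(\ell+1)\sigma\sqrt d\le1/(2d)$, so Lemma~\ref{lem:tools}(i) applies. The label becomes
\[
\bigl(F_{c_0,v_0}(\xi,z)+e_0\bigr)+w'\cdot z+e .
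\]
The set $S$ now enters only through $c_0$. By the leftover hash lemma, at a cost of $q^{-k/2}$, we may take $c_0$ uniform and independent of $c_1,\dots,c_N$. All $N+1$ keys are then independent, so the experiment is pseudorandom by Lemma~\ref{lem:linear}. Lemma~\ref{lem:tools}(ii) completes the proof.
\end{proof}

\section{Learnability}
\label{sec:learn}

We now prove Theorem~\ref{thm:main}. We first plant the secret of Theorem~\ref{thm:short} in a random network. We then turn $(w,\beta)$-samples into noiseless examples of that network, and uniform samples into randomly labeled examples. Finally we show that the depth cannot be lowered.

Let $h/\log n\to\infty$, and suppose that the random network is not a weak pseudorandom function. By Lemma~\ref{lem:tools}(ii), there are an integer $C\ge1$ and a test $\mathcal A$, reading $M\le n^C$ examples, with two properties. It accepts randomly labeled examples with negligible probability. For infinitely many $n$, it accepts the examples of a random network with probability at least $n^{-C}$. Set
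\[
r=100C,\qquad\tau=\lceil(\log n)^{1/(3r)}\rceil,\qquad L=(2\tau+1)^r\le\sqrt{\log n},\qquad\kappa=n^{-1/3}.
\]
Take $D$, $\beta$ and $w$ from Theorem~\ref{thm:short} with $\eps=1/(3r)$, so that $\|w\|_1\le\tau$. Constants in $O(\cdot)$ may depend on $r$.

\subsection{Planting a secret}

Let $\nu=\lceil\log^2n\rceil$, and reserve $rD$ disjoint blocks of $\nu$ input coordinates. Define an $r\times D$ matrix $Y(x)$ with one entry for each block: if the block holds $x_{i_1},\dots,x_{i_\nu}$, the entry is $\sum_{j}2^{-j}x_{i_j}$. For uniform $x$, these entries are independent. Each is uniform on the midpoints of the $2^\nu$ equal subintervals of $[-1,1]$.

Since $Y(x)$ is linear in $x$, we can write $Y(x)w=Zx$. The $r$ rows of $Z$ have disjoint supports and norm at most $\tau$. Let $g$ be a random network of width $n$ and depth $h$ with $n+r$ inputs, independent of $w$. Define
\[
f_w(x)=g(x,\kappa Zx).
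\]

\begin{lemma}
\label{lem:plant}
For infinitely many $n$, $\mathcal A$ accepts uniform examples of $f_w$ with probability at least $n^{-2C}/2$.
\end{lemma}
\begin{proof}
Fix $w$. Then $f_w$ is distributed as a random network, except that the rows of its first layer have covariance $I+\kappa^2Z^\top Z$. This matrix has $r$ eigenvalues of the form $1+\lambda$ with $0\le\lambda\le\kappa^2\tau^2$, and the others equal $1$. Let $\phi$ and $\phi'$ be the densities of the standard and of the modified first layer. Each of these $r$ eigenvalues, in each row, contributes a factor $(1+\lambda)/\sqrt{1+2\lambda}\le\exp(\lambda^2/2)$ to $\int\phi^2/\phi'$. So
\[
\int\phi^2/\phi'\le\exp(nr\kappa^4\tau^4/2)\le2 .
\]
The claim follows by Cauchy--Schwarz.
\end{proof}

For $x\in\{\pm1\}^n$ and $t,t'\in\R^r$ of norm $O(\tau)$, the angle between $(x,\kappa t)$ and $(x,\kappa t')$ is
\begin{equation}
\label{eq:angle}
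(1+o(1))\,\kappa\|t-t'\|/\sqrt n .
\end{equation}
Call $t$ and $t'$ \emph{far} if $\|t-t'\|_\infty\ge n^{-1/8}$. Since $\frac13+\frac18+\frac12<0.99$, far points give separated inputs to $g$.

\subsection{Labeling without the secret}

The reduction draws $g$ once. It then runs $nM$ trials of the following kind and returns the first $M$ examples that they produce.
\begin{enumerate}
\item Read $r$ samples. Stack their vectors as the rows of $V\in\T^{r\times D}$, and their labels as $b\in\T^r$.
\item Let $B=(2+2r/D)I+E$, where the $r\times r$ matrix $E$ has independent uniform entries in $[-1/D,1/D]$. Abandon the trial unless all entries of $BV$ lie in $[-1,1]$.
\item Choose $x\in\{\pm1\}^n$ uniformly subject to $Y(x)$ being within $2^{-\nu}$ of $BV$ in every entry.
\item Form the list of $L$ points
\[
\mathcal L(B,b)=\{B(b+j):j\in\Z^r,\ \|j\|_\infty\le\tau\}.
\]
If $g(x,\kappa t)$ has the same value $y$ for all $t$ in the list, output $(x,y)$.
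\end{enumerate}
This takes polynomial time and does not use $w$.

\begin{lemma}
\label{lem:reduce}
Given $(w,\beta)$-samples, the output of the reduction is within $O(n^{-4C})$ of $M$ uniform examples of $f_w$. Given uniform samples, it is within $O(n^{-4C})$ of $M$ uniform examples with independent uniform labels.
\end{lemma}
\begin{proof}
\emph{The inputs.} For every vector $u$,
\begin{equation}
\label{eq:B}
(2+r/D)\|u\|_\infty\le\|Bu\|_\infty\le(2+3r/D)\|u\|_\infty .
\end{equation}
Hence $B\T^r$ contains $[-1,1]^r$. Given $B$, the trial survives step 2 with probability $(2^r/|\det B|)^D\ge\exp(-2r^2)$, and $BV$ is then uniform in $[-1,1]^{r\times D}$. So in a surviving trial, $x$ is uniform and independent of $B$, and the density of $B$ is $O(1)$ times its original density. From now on $B$ has this conditional distribution.

\emph{Removing the noise.} Suppose the samples are $(w,\beta)$-samples, so that $b$ is $Vw$ plus noise, modulo $1$. In a surviving trial let
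\[
b^\circ=B^{-1}Zx \bmod 1.
\]
Modulo $1$, the vectors $b$ and $b^\circ$ differ by at most $\beta+\tau2^{-\nu}$ in each coordinate, which is negligible. Before step 2, $b$ is uniform, because $w$ has an entry equal to $1$. So it lies this close to the boundary of $\T^r$ with negligible probability. Otherwise, corresponding points of $\mathcal L(B,b)$ and $\mathcal L(B,b^\circ)$ are negligibly close. These points and $x$ are independent of $g$. By~\eqref{eq:angle} and Lemma~\ref{lem:hyper}, the first layer of $g$ gives the same output on corresponding points, except with negligible probability. By a union bound, we may use $b^\circ$ in place of $b$ in all trials.

\emph{The labels.} By~\eqref{eq:B}, the columns of $B^{-1}Y(x)$ lie in $\T^r$, so $\|B^{-1}Zx\|_\infty\le\tau/2$. Therefore $Zx\in\mathcal L(B,b^\circ)$, and every example that is output has $y=f_w(x)$.

\emph{The bias.} Fix $w$ and $x$. Let $\alpha(x)$ be the probability over $B$ that step 4 produces an output; it depends on $g$. We bound its second moment over $g$ by taking two independent matrices $B$ and $B'$.

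Both lists contain $Zx$. Their other points have the form $Zx+Bi$ and $Zx+B'i'$, where $i,i'$ are nonzero integer vectors with entries at most $2\tau$ in absolute value. Distinct points of one list are far, by~\eqref{eq:B}. For fixed $i\ne0$, the vector $Bi$ has density $O(D^r)$. To see this, condition, under the original distribution of $B$, on all columns but one at which $i$ is nonzero. By a union bound over $i$ and $i'$, the two lists together consist of $2L-1$ pairwise far points, except with probability
\[
O\bigl(\tau^{2r}(Dn^{-1/8})^r\bigr)\le n^{-r/9}.
\]
We now apply Lemma~\ref{lem:indep}. Up to negligible error, $g$ is constant on one list with probability $2^{1-L}$. When the points are pairwise far, it is constant on both lists with probability $2^{2-2L}$. Hence
\[
E_g\bigl[(\alpha(x)-2^{1-L})^2\bigr]\le2n^{-r/9}.
\]
Let $\delta=E_x|2^{L-1}\alpha(x)-1|$. Since $2^L=n^{o(1)}$, we get
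\begin{equation}
\label{eq:delta}
E_g[\delta]\le n^{-r/20}=n^{-5C}.
\end{equation}

Given $g$ and $w$, the trials are independent, and an output $x$ has probability proportional to $\alpha(x)$. This distribution is within $\delta$ of uniform. If $\delta\le1/2$, each trial produces an output with probability $n^{-o(1)}$, so $nM$ trials suffice except with negligible probability. The total error is at most $M\,E_g[\delta]+\Pr[\delta>1/2]$ plus a negligible term, which is $O(n^{-4C})$.

\emph{Uniform samples.} Now $b$ is uniform and independent of $(x,B)$. Let $\alpha(x,y)$ be the probability over $(B,b)$ that $g(x,\kappa t)=y$ on the whole list. Given $B$, each point $B(b+j)$ has density at most $1$. So two independent lists consist of $2L$ pairwise far points, except with probability $O(L^2n^{-r/8})$. By Lemma~\ref{lem:indep},
\[
E_g\bigl[(\alpha(x,y)-2^{-L})^2\bigr]\le2n^{-r/9}.
\]
Thus~\eqref{eq:delta} holds for $\delta=E_{x,y}|2^L\alpha(x,y)-1|$. An output $(x,y)$ has probability proportional to $\alpha(x,y)$, and we conclude as before.
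\end{proof}

\subsection{Cryptographic hardness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run $\mathcal A$ on the output of the reduction. By Lemmas~\ref{lem:plant} and~\ref{lem:reduce}, for infinitely many $n$ this test accepts $(w,\beta)$-samples with probability at least $n^{-2C}/2-O(n^{-4C})$. It accepts uniform samples with probability $O(n^{-4C})$. This contradicts Theorem~\ref{thm:short}, so the network is a weak pseudorandom function.

A learner gives a test: train it on all the examples but one, and accept if it predicts the remaining label. On random labels this test accepts with probability exactly $1/2$. So on the network the learner can do only negligibly better.

The ``only if'' direction is Lemma~\ref{lem:upper} below.
\end{proof}

The proof gives two further statements. First, pseudorandomness persists if $W^{(2)},\dots,W^{(h)}$ are made public. The reduction knows these matrices, Lemma~\ref{lem:plant} alters only the first layer, and the proofs of Lemmas~\ref{lem:tools}(ii) and~\ref{lem:reduce} are unaffected when the test sees them. Second, the hardness also holds for inputs uniform in $[-1,1]^n$, which up to scaling is the distribution in the experiments of~\cite{DGKP}. One takes the entries of $Y(x)$ to be coordinates of $x$ and sets $Y(x)=BV$. Since $\|x\|=\Theta(\sqrt n)$ except with negligible probability, \eqref{eq:angle} changes only by a constant factor.

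\subsection{An upper bound}

The converse needs no assumption. It follows from the linear predictor of~\cite{DGKP}.

\begin{lemma}
\label{lem:upper}
There is a test that reads two examples and distinguishes a random network of depth $h$ from random labels with advantage at least $(2/\pi)^h/(2n)$. This is not negligible unless $h/\log n\to\infty$.
\end{lemma}
\begin{proof}
Let $\psi(x)=n^{-h/2}W^{(h)}\cdots W^{(1)}x$, so that $E[\psi(x)^2]=1$. For a standard Gaussian vector $v$, any $p\in\{\pm1\}^n$ and any $p'\in\R^n$,
\[
E\bigl[\sgn(v\cdot p)\,(v\cdot p')/\sqrt n\bigr]=\sqrt{2/\pi}\;(p\cdot p')/n .
\]
Applying this at each layer gives $E[f(x)\psi(x)]=(2/\pi)^{h/2}$. As $\psi$ is linear in $x$, Cauchy--Schwarz gives
\[
E\bigl[f(x)f(x')\,x\cdot x'\bigr]=E_W\bigl\|E_x[f(x)x]\bigr\|^2\ge(2/\pi)^h
\]
for independent uniform $x,x'$. Given $(x,y)$ and $(x',y')$, the test accepts with probability $(1+yy'\,x\cdot x'/n)/2$.
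\end{proof}

\section{Conclusions}

Under subexponential LWE, a random network with $\sgn$ activations becomes pseudorandom on uniform Boolean inputs exactly when its depth is $\omega(\log n)$. The SQ barrier found in~\cite{DGKP} therefore applies to every efficient algorithm, even with exact labels. Two questions remain. Our lower bound is superpolynomial, whereas the SQ bound suggests growth exponential in the depth. Also, our reduction chooses the examples, so it does not cover a learner that may query the network on inputs of its own choice.

\end{document}
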